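\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}

\begin{document}

\title{Fitting an ellipsoid to random points:\\ the quadratic scale at every fixed level of the sum-of-squares hierarchy}
\author{Claude}
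\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ standard Gaussian vectors in $\R^d$, and the degree-$D$ sum-of-squares relaxation of the statement that they all lie on two parallel hyperplanes symmetric about the origin. For $D=2$ this relaxation is ellipsoid fitting, whose SAT/UNSAT transition is at $n\simeq d^2/4$. We prove that for every fixed even $D$ the relaxation is satisfiable with high probability, with all constraints holding exactly, whenever $n\le\alpha_Dd^2$. Here $\alpha_D>0$ is a constant that we do not make explicit. The order $d^2$ is optimal, since the relaxation is unsatisfiable for $n\ge d^2/(2D-2)+O(d)$. For $D\ge4$, the best published range was $n\le d^{3/2-\eps}$. As a consequence, every fixed level of the hierarchy can exclude Boolean vectors from a random subspace of $\R^n$ up to dimension $\Theta(\sqrt n)$, and no further. Our proof does not construct a solution. It rules out dual certificates by a maximum principle for their correlations with tensor diagrams.
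\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\R^d$. They lie on a symmetric pair of hyperplanes if some $v\in\R^d$ satisfies $\langle x_\mu,v\rangle^2=d$ for all $\mu$. Almost surely there is no such $v$ once $n>d$. We ask how many points the sum-of-squares (SoS) hierarchy needs in order to detect this. For even $D$, its degree-$D$ relaxation looks for a linear functional $\pE$ on polynomials in $v$ of degree at most $D$ such that
\begin{equation}\label{eq:PD}
(\mathrm{P}_D)\,:\ \begin{cases}
\pE[(\langle x_\mu,v\rangle^2-d)\,p(v)]=0 & \text{for all }\mu\in[n]\text{ and }\deg p\le D-2,\\
\pE[1]=1,\quad \pE[g(v)^2]\ge0 & \text{for }\deg g\le D/2.
\end{cases}
\end{equation}
A functional obeying the second line is a \emph{pseudo-expectation}. The first line says that it \emph{satisfies} the equations $\langle x_\mu,v\rangle^2=d$.

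\medskip
With $S=\pE[vv^\top]$, the problem $(\mathrm P_2)$ asks for $S\succeq0$ such that $x_\mu^\top Sx_\mu=d$ for all $\mu$. This is the ellipsoid fitting problem of \cite{SCPW,SPW}. Maillard and Kunisky \cite{MK} derived its conjectured transition at $n\simeq d^2/4$ by the replica method, and the transition was proved in 2026 \cite{MW,CPTX,KS}. One reason to study it, recalled in \cite{MK}, is that it governs a semidefinite relaxation of a random discrepancy problem. It is then important to know whether the scale $d^2$ is a limitation of this one relaxation, or of every fixed level of the hierarchy.

\medskip
In the present work we prove that it is a limitation of every fixed level. For each $D$, the transition of $(\mathrm P_D)$ occurs at $n=\Theta(d^2)$, with no logarithmic loss. The constant depends on the level: it is at most $1/6$ for $D=4$, and it tends to zero as $D$ grows.

\head{Notations}
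We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Tensors carry the Frobenius inner product and norm $\|\cdot\|_F$, and $\Sym$ is the projection on symmetric tensors. We identify a symmetric tensor $T$ of order $j$ with the form $\langle T,v^{\otimes j}\rangle$. We set $D=2k$. The letter $C$ and the notation $O(\cdot)$ refer to constants that depend only on $k$, and $d$ is always taken large enough.

\subsection{General remarks}

\noindent\textbf{Higher levels as special ellipsoids --}
A solution of $(\mathrm P_D)$ restricts to a solution at every lower degree. Thus $(\mathrm P_D)$ asks for a fitting ellipsoid whose matrix extends consistently to moments of order $D$. In proving satisfiability we may, and will, assume $k\ge3$.

\head{The difficulty at the quadratic scale}
The usual way to solve such problems is to truncate a series in the data, and then to repair the constraints by a projection. The repair requires the truncation error to be smaller than a large power of $1/d$, which is not available when $n/d^2$ is a constant. We work with the dual problem instead. There, a contradiction follows from gaining a constant factor in a suitable norm.

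\subsection{Related literature}

\subsubsection{Ellipsoid fitting}
Satisfiability of $(\mathrm P_2)$ was proved for $n\le d^2/\mathrm{polylog}(d)$ in \cite{PTVW,KD}, and then for $n\le d^2/C$ in \cite{HKPX,TW,BMMP}. Theorem~\ref{thm:main} extends the latter statement to all fixed degrees. The constant $1/4$ was obtained for approximate fitting in \cite{BM}, building on the universality predicted in \cite{MK}, and for exact fitting in \cite{MW,CPTX,KS}. We do not use these results.

\subsubsection{Sum-of-squares lower bounds}
Degree-4 lower bounds for the Sherrington--Kirkpatrick model were proved in \cite{MRX,KB}, and \cite{MRX} introduced the problem of Boolean vectors in a random subspace. The closest earlier work is that of Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR}, who call our system \emph{planted affine planes}. They solve $(\mathrm P_D)$ for $n\le d^{3/2-\eps}$ and conjecture that $d^{2-\eps}$ is the right range. Their theorem allows $D=d^{\Omega(\eps)}$, Boolean points, and Boolean constraints on $v$. Ours does not cover these three features.

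Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP} reach $d^{2-\eps}$ samples in the related problem of non-Gaussian component analysis with three matching moments. Their non-degeneracy assumption excludes the two-point law that corresponds to eq.~\eqref{eq:PD}. Hsieh and Kothari \cite{HK} give refutation algorithms and low-degree evidence of hardness for polynomial systems with independent coefficients. SoS lower bounds do not apply to all algorithms: lattice methods solve the noiseless planted problem with a linear number of points \cite{ZSWB}.

\head{Earlier ideas that we use}
Expanding in diagrams, and factoring them at their leftmost and rightmost minimum separators, comes from the graph matrix method \cite{BHKKMP,AMP}. Norm bounds without logarithms for particular graph matrices appear in \cite{HKPX}. The positivity of sums over glued colored graphs, used in Section~\ref{sec:end}, is a form of reflection positivity \cite{FLS}.

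\subsection{Summary of main results}

\subsubsection{The satisfiable phase at every degree}

\begin{theorem}[Satisfiability at the quadratic scale]\label{thm:main}
For every even $D\ge2$ there are $\alpha_D>0$ and $d_D$ such that the following holds. If $d\ge d_D$ and $n\le\alpha_Dd^2$, then with probability at least $1-1/d$ the problem $(\mathrm P_D)$ has a solution. The solution can be chosen to satisfy $\|v\|^2=d$ as well.
\end{theorem}

The matching bound follows from a standard specialization argument.

\begin{proposition}[Unsatisfiability]\label{prop:unsat}
If $D$ is even and $n>(D-1)\binom{\lceil d/(D-1)\rceil+1}{2}$, then almost surely $(\mathrm P_D)$ has no solution. For fixed $D$, this bound is $d^2/(2D-2)+O(d)$.
\end{proposition}

\subsubsection{Consequences for certification}

\begin{corollary}\label{cor}
Fix an even $D$. There are $c_D,C_D>0$ such that each of the following holds with probability $1-o(1)$ as $n\to\infty$. All pseudo-expectations below have degree $D$ and satisfy $b_\mu^2=1$ for $\mu\in[n]$.
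\begin{itemize}
\item[$(i)$] Let $U\subseteq\R^n$ be a uniformly random subspace of dimension $d$. A pseudo-expectation satisfying the linear equations $b\in U$ exists if $d\ge C_D\sqrt n$, and does not exist if $d\le c_D\sqrt n$.
\item[$(ii)$] Let $A\in\R^{m\times n}$ be standard Gaussian. A pseudo-expectation satisfying $Ab=0$ exists if $m\le n-C_D\sqrt n$, and does not exist if $m\ge n-c_D\sqrt n$.
\item[$(iii)$] Let $J$ be an $n\times n$ GOE matrix with limiting spectrum $[-2,2]$. Some pseudo-expectation has $n^{-1}\pE[b^\top Jb]\ge2-C_Dn^{-1/3}$.
\end{itemize}
\end{corollary}

Part $(i)$ improves, for fixed $D$, the dimension $n^{2/3+\eps}$ of \cite{GJJPR} to the optimal order. Part $(ii)$ locates the point at which a fixed level of the hierarchy can certify that a Gaussian matrix has nonzero discrepancy.

\subsection{Organization of the paper}

Section~\ref{sec:diagrams} develops a calculus for Wick-ordered tensor diagrams. A single estimate on their products gives all the factorizations and norm bounds that we need. In Section~\ref{sec:max} we suppose that a certificate of unsatisfiability exists, and we select the diagram with which it is most correlated. We cut this diagram into boundedly many pieces and reassemble copies of them in all possible ways. The resulting sum is nearly a sum of squares, but the constraints force it to be small. This contradicts maximality and proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions. The appendices prove the product estimate, a spectral gap, Proposition~\ref{prop:unsat} and Corollary~\ref{cor}.

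\section{A calculus of diagrams}\label{sec:diagrams}

Set $\xi_\mu=x_\mu/\sqrt d$, $W_\mu=\xi_\mu\xi_\mu^\top-\Id_d/d$ and $q_\mu(v)=v^\top W_\mu v$. On the sphere $\|v\|^2=d$, the equations of $(\mathrm P_D)$ read $q_\mu(v)=0$. We use a large constant $K$ and the parameters
\begin{equation}\label{eq:param}
\delta=\frac1{8k},\quad \eps=K^{-\delta},\quad \eta=K^{-6k},\quad K_0=K^{12k+1},\quad \ell=\lceil\log d\rceil,\quad\Theta=\ell^6 .
\end{equation}
We first choose $K$ large in terms of $k$, then $\alpha$ small in terms of $K$, and then $d$ large. Throughout, $n\le\alpha d^2$.

\subsection{Diagrams and their weights}

A \emph{diagram} $\tau$ consists of a finite set of \emph{slots}, a list of \emph{legs}, a partition of the slots into \emph{vertices} of even size, and a perfect matching of the slots and legs into \emph{edges}. The size of a vertex is its degree. Vertices and edges are both called \emph{nodes}. An edge joining two legs is a \emph{cap}. Two legs joined to the same vertex form a \emph{cherry}. A connected component without legs is \emph{floating}.

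Label each vertex by some $\mu\in[n]$ and each edge by some $i\in[d]$, with repetitions allowed. Each slot then carries the variable $\xi_{\mu i}$ given by its vertex and its edge. The tensor $T_\tau$ has one index per leg. Its entry is the sum, over the labelings in which the edge of each leg carries the index of that leg, of the Wick product of the variables of all slots. For example, a cap gives $\Id_d$. The \emph{star}, one vertex joined to four legs, gives $\sum_\mu\wick{\xi_\mu^{\otimes4}}$.

In a \emph{blocked} diagram the slots are also partitioned into blocks, and the Wick product is taken separately in each block. A vertex may have slots in several blocks.

Let $\varphi(2)=4$ and $\varphi(r)=1+(1+\delta)(r-4)/2$ for $r\ge4$. Let $\varphi(\tau)$ be the sum of $\varphi(\deg u)$ over the vertices, $n_2(\tau)$ the number of vertices of degree $2$, and $\fl(\tau)$ the number of floating components. The \emph{weight} of a diagram, blocked or not, is
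\begin{equation}\label{eq:weight}
w(\tau)=K^{\varphi(\tau)}\,d^{-n_2(\tau)/2}\,\Theta^{-\fl(\tau)} .
\end{equation}
We write $w_0$ for the same weight with $K_0$ in place of $K$. The \emph{mass} of a combination $\sum_\rho c_\rho T_\rho$, relative to $\tau$, is $\sum_\rho|c_\rho|\,w(\tau)/w(\rho)$.

\subsection{Merging two blocks}

Let $L,R$ be two blocks of $\tau$. A \emph{pattern} $\pi$ is a partial matching between $L$ and $R$, and its pairs are \emph{contractions}. The product formula for Wick products \cite[Chapter~3]{Janson} gives
\begin{equation}\label{eq:wick}
T_\tau=\sum_\pi d^{\,\mathrm{loops}(\pi)-|\pi|}\,n^{z(\pi)}\,T_{\tau/\pi}.
\end{equation}
In $\tau/\pi$, the blocks $L$ and $R$ have become one. Each contraction deletes its two slots, fuses their vertices and splices their edges. The closed loops that result are removed, and so are the $z(\pi)$ vertices left without slots. The empty pattern only merges the blocks, and has mass $1$. No pattern destroys a cap.

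An \emph{interface line} is an edge joining an $L$-slot to an $R$-slot. An \emph{interface vertex} has slots in both $L$ and $R$. A \emph{trail} is a sequence of distinct slots outside $R$, ending with a leg, whose steps alternate between moving inside a vertex and moving along an edge. A trail from an interface line starts at its $L$-slot, with a step inside the vertex. A trail from an interface vertex starts at one of its slots, with a step along an edge.

We say that $L$ is \emph{drained} if there is a family of disjoint trails such that:
\begin{itemize}
\item[(T1)] one trail starts from each interface line;
\item[(T2)] two trails start from each interface vertex, except that one suffices if the vertex has at least three $L$-slots;
\item[(T3)] no trail makes a step inside an interface vertex that has fewer than three $R$-slots.
\end{itemize}
We say that $L$ is \emph{separated} if the $L$-slots of the interface lines lie at distinct non-interface vertices.

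\begin{lemma}[Merging]\label{lem:merge}
Suppose that $L$ and $R$ have at most $\Theta$ slots each, and that there are at most $8k$ interface lines and vertices.
\begin{itemize}
\item[$(a)$] The total mass of eq.~\eqref{eq:wick} is at most $d^C$.
\item[$(b)$] If $L$ is drained, there is a set of at most $C$ \emph{elementary} patterns, each of mass at most $K^C$, such that the other patterns have total mass at most $\eta$. Elementary patterns do not alter a component that has no $L$-slot. If $L$ is a single vertex of degree at most $4$, each of their contractions pairs the two ends of an interface line.
\item[$(c)$] If $L$ is drained and separated, the nonempty patterns have total mass at most $C\eps$.
\end{itemize}
Parts $(a)$ and $(c)$ also hold for the weight $w_0$.
\end{lemma}

The proof is in Appendix~\ref{app:merge}. As a first application, let $\tau$ have one block, at most $\Theta$ slots and at most $8k$ legs. Join two copies of $\tau$ along their legs and apply $(a)$. Only the diagram without slots has a nonzero expectation, so
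\begin{equation}\label{eq:apriori}
(\E\|T_\tau\|_F^2)^{1/2}\le d^C/w_0(\tau).
\end{equation}
Since $\varphi(r)\ge r/4$, it follows that
\begin{equation}\label{eq:large}
w(\tau)\,\E\|T_\tau\|_F\le d^{-10}\qquad\text{if $\tau$ has between $\ell^2$ and $\Theta$ slots.}
\end{equation}

\subsection{Minimum cuts}\label{sec:cuts}

From now on, unless stated otherwise, diagrams have $k$ \emph{left} legs followed by $k$ \emph{right} legs. Thus $T_\tau$ is a $d^k\times d^k$ matrix. For a set $Z$ of slots and legs, let $\partial Z$ be the set of nodes that meet both $Z$ and its complement. Put $\beta=2-1/(2k)$ and
\[
\cut(Z)=\#\{\text{edges in }\partial Z\}+\beta\,\#\{\text{vertices in }\partial Z\}.
\]
This function is symmetric and submodular. A \emph{minimizer} is a set that minimizes it among the sets containing all left legs and no right leg. Minimizers are closed under union and intersection. Hence there is a smallest one, $Z_-$, and a largest one, $Z_+$.

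\begin{lemma}\label{lem:cuts}
There is a family of edge-disjoint paths from left legs to right legs such that, for every minimizer $Z$, each path meets $\partial Z$ exactly once, each edge of $\partial Z$ carries one path, and each vertex of $\partial Z$ carries two. Moreover, on either side of $Z$, the slots that belong to edges of $\partial Z$ lie at distinct vertices outside $\partial Z$.
\end{lemma}

\begin{proof}
A minimizer has cost at most $k$. Replacing $\beta$ by $2$ raises its cost by at most $1/2$, so it also minimizes the integer cost with $\beta=2$. The first claim is then the max-flow min-cut theorem, with capacity $1$ on edges and $2$ on vertices. For the second claim, if such a slot lay at a vertex of $\partial Z$, moving it to the other side would lower the cost by at least $1$. If two lay at the same vertex, moving both would lower it by at least $2-\beta$.
\end{proof}

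Let $\gamma$ be the \emph{half-diagram} formed by $Z_-$, with boundary $\partial Z_-$. Let $\gamma'$ be the one formed by the complement of $Z_+$, and let $M=Z_+\setminus Z_-$ be the \emph{middle}. Each part defines a matrix, by summing its Wick product over the labels of its inner nodes. The rows of $T_\gamma$ are indexed by its legs, and its columns by labelings of its boundary. The rows and columns of $T_M$ are indexed by labelings of $\partial Z_-$ and $\partial Z_+$, which must agree on common nodes. We write $\gamma\gamma^\top$ for the diagram obtained by gluing $\gamma$ to its mirror image.

The product $T_\gamma T_MT_{\gamma'}^\top$ is the tensor of $\tau$ with three blocks. Merge $L=\gamma$ with $M$, and then $L=\gamma'$ with the result. Both times $L$ is drained and separated, by Lemma~\ref{lem:cuts}. Indeed, an earlier merge can only fuse boundary vertices of $L$ and change the far ends of its boundary edges, which affects neither property. Therefore
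\begin{equation}\label{eq:factor}
T_\gamma T_MT_{\gamma'}^\top=T_\tau+(\text{mass}\le C\eps),\qquad T_\gamma T_\gamma^\top=T_{\gamma\gamma^\top}+(\text{mass}\le C\eps),
\end{equation}
where the masses are relative to $\tau$ and to $\gamma\gamma^\top$.

\subsection{Norm bounds without logarithms}

Let $M=Z'\setminus Z$ for any two minimizers $Z\subseteq Z'$. Define $w(M)$ by eq.~\eqref{eq:weight}, counting the floating components and degree-$2$ vertices contained in $M$, with the following exponent $\varphi(M)$. A vertex with $b\ge1$ slots in $M$ contributes $\varphi(b)$, $\varphi(2b)/2$ or $(1+\delta)b/2$, according as it lies in none, one or both of $\partial Z,\partial Z'$.

By Lemma~\ref{lem:cuts}, a cut vertex has at least two slots on each side of the cut. Hence $\varphi(M)\ge1/2$ if $M\ne\emptyset$. Since $\varphi$ is affine on $r\ge4$, the factorization in eq.~\eqref{eq:factor} satisfies
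\begin{equation}\label{eq:wfactor}
w(\tau)=w(M)\sqrt{w(\gamma\gamma^\top)\,w(\gamma'\gamma'^\top)} .
\end{equation}

\begin{lemma}\label{lem:norm}
The following event $\mathcal E$ has probability at least $1-1/(2d)$. We have $|\langle\xi_\mu,\xi_\nu\rangle-\delta_{\mu\nu}|\le d^{-2/5}$ for all $\mu,\nu$, and $\|T_M\|\le8/w_0(M)$ for every such $M$ in every diagram with at most $\ell^2$ slots.
\end{lemma}

\begin{proof}
The first condition fails with probability $\exp(-d^{\Omega(1)})$, by Gaussian concentration. Fix $M$ and put $q=\ell^3$. Glue $2q$ alternating copies of $M$ and its mirror image in a row, one block for each. At both ends, attach a leg to each boundary edge. Also give each boundary vertex $6$ or $7$ new slots, so that all degrees are even. Each new slot is a block of its own and is joined to a leg.

This blocked diagram has at most $8k$ legs, and its $w_0$-weight is at least $w_0(M)^{2q}$. Its tensor is $A(T_MT_M^\top)^qA^\top$. Here $A$ is a tensor product of identity matrices and of matrices with columns $\xi_\mu^{\otimes6}$ or $\xi_\mu^{\otimes7}$. Under the first condition, $A^\top A\succeq1/2$ by diagonal dominance.

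Merge the $2q$ blocks from left to right, with the next copy as $L$ at each step. The paths of Lemma~\ref{lem:cuts} concatenate into trails that run to the right end, so $L$ is always drained and separated. Each merge therefore has total mass at most $2$. Merge the $O(1)$ remaining blocks using Lemma~\ref{lem:merge}$(a)$, and apply eq.~\eqref{eq:apriori}. This gives
\[
\E\|A(T_MT_M^\top)^qA^\top\|_F\le d^C\,(2/w_0(M))^{2q}.
\]
By Markov's inequality, the probability that the first condition holds and $\|T_M\|>8/w_0(M)$ is at most $d^C4^{-2q}$. There are only $\exp(O(\ell^2\log\ell))$ choices of $M$.
\end{proof}

\subsection{The constraint operator}

Let $P=\sum_\mu W_\mu\otimes W_\mu$, seen as a positive semidefinite operator on $\R^d\otimes\R^d$. Let $P_{st}$ be its action on the indices $s,t$ of a tensor of order $2k$, and let $H=\sum_{s<t}P_{st}$. Write $\mathcal I_j$ for the space of forms of degree $j$ in the ideal generated by $q_1,\dots,q_n$. The next lemma is proved in Appendix~\ref{app:gap}.

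\begin{lemma}\label{lem:gap}
On $\mathcal E$, the star has norm at most $3$ as a $d^2\times d^2$ matrix. The restriction of $H$ to symmetric tensors has range $\mathcal I_{2k}$, and its nonzero eigenvalues are at least $1/2$.
\end{lemma}

To describe the action of $P_{st}$ on a diagram $\tau$, attach two slots of a star in place of the legs $s,t$, and join its other two slots to new legs $s,t$. At most two edges now join the star to slots of $\tau$. Contract any subset of these edges. If $\{s,t\}$ was a cherry, contracting both gives back $\tau$. Let $G_{st}\tau$ be the formal sum of all the other outcomes.

\begin{lemma}\label{lem:gate}
If $\tau$ has at most $2\ell^2$ slots, then
\[
P_{st}T_\tau=\mathbf 1\{\{s,t\}\text{ is a cherry}\}\,T_\tau+T_{G_{st}\tau}+(\text{mass}\le C\eta).
\]
Each of the at most four diagrams $\rho$ in $G_{st}\tau$ has the cherry $\{s,t\}$, and satisfies $w(\rho)\ge Kw(\tau)$.
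\end{lemma}

\begin{proof}
By the product formula,
\begin{equation}\label{eq:Pexp}
P=\text{star}+\frac1d\Big(\text{four index permutations of }\Id_d\otimes\sum_\mu W_\mu\Big)+\frac n{d^2}(\text{identity}+\text{swap}).
\end{equation}
The last term has mass at most $2\alpha$. In the other terms, take the new vertex as $L$. It is drained through its own legs, so Lemma~\ref{lem:merge}$(b)$ applies. The second term then has mass at most $CK^Cd^{-1/2}$, and the star gives the stated outcomes up to mass $\eta$.

If an outcome in $G_{st}\tau$ fuses the star with a vertex of degree $2$, its weight gains a factor $d^{1/2}K^{-C}$. Otherwise $\varphi$ increases by $1$, $1+\delta$ or $1+2\delta$, according as $0$, $1$ or $2$ edges are contracted.
\end{proof}

\section{A maximum principle for certificates and consequences}\label{sec:max}

\subsection{Reduction to certificates}

Let $V$ be the orthogonal complement of $\mathcal I_k$ among symmetric tensors of order $k$. A \emph{certificate} is a $d^k\times d^k$ matrix $Y$ such that
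\[
Y\succeq0,\qquad\operatorname{range}(Y)\subseteq V,\qquad\Tr Y=1,\qquad\Sym(Y)\in\mathcal I_{2k}.
\]

\begin{proposition}\label{prop:nocert}
The probability that $\mathcal E$ holds and a certificate exists is less than $1/(2d)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha<1/k^2$, counting dimensions gives $V\neq0$. With probability at least $1-1/d$ there is no certificate. The compact convex set of forms $\Sym(Y)$, with $Y\succeq0$ of trace $1$ and range in $V$, is then disjoint from $\mathcal I_{2k}$. Hence some linear functional $\Lambda$ vanishes on $\mathcal I_{2k}$ and has $\Lambda(g^2)>0$ for all $g\in V\setminus\{0\}$. Reducing modulo $\mathcal I_k$, we get $\Lambda(g^2)\ge0$ for every form $g$ of degree $k$, and $\Lambda(\|v\|^{2k})>0$.

Put $\sigma=\|v\|^2/d$ and normalize $\Lambda(\sigma^k)=1$. Define $\pE[p]=\Lambda(p\,\sigma^{k-j})$ on forms of degree $2j$, and $\pE[p]=0$ on forms of odd degree. Then $\pE$ satisfies $\sigma=1$ and $q_\mu=0$. To check that $\pE[g^2]\ge0$, split $g$ into its even and odd parts, and use $\sigma$ to make them homogeneous of degrees $k$ and $k-1$, in some order. For the part $h$ of degree $k-1$, note that $h^2\sigma$ is a sum of squares of forms of degree $k$.
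\end{proof}

The rest of this section proves Proposition~\ref{prop:nocert} by contradiction. Suppose that its event has probability at least $1/(2d)$. On that event let $Y$ be the certificate of least Frobenius norm, and set $Y=0$ elsewhere. Put $f=\Sym(Y)$ and $\kappa=K^{1+2\delta}$. Define
\[
y(\tau)=\E\langle Y,T_\tau\rangle,\qquad F(\tau)=\E\langle f,T_\tau\rangle,\qquad \hw(\tau)=\kappa^{\#\mathrm{caps}(\tau)}\,w(\tau),\qquad y^\star=\max_\tau\hw(\tau)|y(\tau)|.
\]
Here and below, $\tau$ ranges over unblocked diagrams with at most $\Theta$ slots. Note that $F(\tau)$ is the average of $y$ over all permutations of the legs of $\tau$.

The diagram of the identity matrix shows that $y^\star\ge1/(2d)$. By eq.~\eqref{eq:large}, diagrams with more than $\ell^2$ slots have $\hw(\tau)|y(\tau)|\le\eta y^\star$. They satisfy Lemmas~\ref{lem:clean}--\ref{lem:ideal} automatically, so in those proofs we assume that $\tau$ has at most $\ell^2$ slots.

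For half-diagrams with matching boundaries, set
\[
\langle\gamma,\gamma'\rangle=\sqrt{\hw(\gamma\gamma^\top)\,\hw(\gamma'\gamma'^\top)}\ \E\Tr[T_\gamma^\top YT_{\gamma'}].
\]
This form is positive semidefinite, and we write $\|\gamma\|$ for its seminorm. It is unchanged if we permute the legs of $\gamma$, because the range of $Y$ consists of symmetric tensors. By eq.~\eqref{eq:factor}, $\|\gamma\|^2\le2y^\star$ for the half-diagrams of Section~\ref{sec:cuts}.

\subsection{Consequences of positivity}

Call $\tau$ \emph{clean} if it has a unique minimizer $Z$, every edge of $\partial Z$ that contains a leg is a cap, and no vertex of $\partial Z$ is joined to a leg.

Let $j$ be the number of legs that are joined to a slot outside their own half, $\gamma$ or $\gamma'$. Counting caps and using eq.~\eqref{eq:wfactor} gives
\begin{equation}\label{eq:hwfactor}
\hw(\tau)=\kappa^{-j/2}\,w(M)\sqrt{\hw(\gamma\gamma^\top)\,\hw(\gamma'\gamma'^\top)} .
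\end{equation}
In particular, eq.~\eqref{eq:factor} shows that
\begin{equation}\label{eq:cleanip}
\hw(\tau)\,y(\tau)=\langle\gamma,\gamma'\rangle+O(\eps y^\star)\qquad\text{if $\tau$ is clean.}
\end{equation}

\begin{lemma}\label{lem:clean}
If $\tau$ is not clean, then $\hw(\tau)|y(\tau)|\le C\eps^{1/2}y^\star$.
\end{lemma}

\begin{proof}
By eq.~\eqref{eq:factor}, it suffices to bound $Q=\hw(\tau)\,|\E\langle Y,T_\gamma T_MT_{\gamma'}^\top\rangle|$. If $M\neq\emptyset$, then the Cauchy--Schwarz inequality, Lemma~\ref{lem:norm} and eq.~\eqref{eq:hwfactor} give
\begin{equation}\label{eq:middle}
Q\le8\,\frac{w(M)}{w_0(M)}\,\|\gamma\|\,\|\gamma'\|\le16\,(K/K_0)^{1/2}y^\star=16\,\eta y^\star .
\end{equation}
If $M=\emptyset$, then $Q\le\kappa^{-j/2}\|\gamma\|\|\gamma'\|$, which suffices when $j\ge1$.

In the remaining case, the minimizer is unique, $j=0$, and a cut vertex $u$ is joined to a leg, say a left one. We show that $\|\gamma\|^2\le C\eps y^\star$. Let $a\ge2$ be the number of slots of $\gamma$ at $u$. We will divide $\gamma\gamma^\top$ into three blocks $\gamma_1,X,\gamma_1^\top$, with tensor $BT_XB^\top$, such that:
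\begin{itemize}
\item $\|T_X\|\le3$ on $\mathcal E$;
\item $BB^\top$ is the tensor of a two-block diagram $\tau'$ with $\hw(\tau')\ge\hw(\gamma\gamma^\top)/\eps$;
\item the blocks of both diagrams can be merged by Lemma~\ref{lem:merge}$(c)$.
\end{itemize}
Since $|\langle Y,BT_XB^\top\rangle|\le3\langle Y,BB^\top\rangle$, these facts give $\hw(\gamma\gamma^\top)|y(\gamma\gamma^\top)|\le C\eps y^\star$. The claim then follows from eq.~\eqref{eq:factor}.

\emph{Case $a=2$.} Let $X$ be the star formed by the four slots at $u$. Let $e$ be the other edge of $\gamma$ at $u$. The diagram $\tau'$ replaces $u$ by a cap and by an edge joining $e$ to its mirror image. The weight increases by a factor at least $\kappa/K$.

Merge $L=\gamma_1$ with $X$, and then $L=\gamma_1^\top$ with the result. In $\tau'$, take $L=\gamma_1^\top$. One of the paths of Lemma~\ref{lem:cuts} uses $e$, so these blocks are drained. Separation could only fail if the other end of $e$ were a vertex that also has a slot on a cut edge. In that case, move these two slots and the two slots at $u$ to the right. This does not increase the cost, which contradicts uniqueness.

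\emph{Case $a\ge3$.} Let $X$ consist of the slot joined to the leg and its mirror image. Then $T_X$ is block diagonal with blocks $W_\mu$, so $\|T_X\|\le3$. The diagram $\tau'$ replaces these two slots by a cap. The weight increases by the factor $\kappa/K^{1+\delta}=1/\eps$.

Merge $L=\gamma_1^\top$ with $\gamma_1$, using the original paths as trails. Then merge $L=X$ with the result; it is drained through its two legs. In $\tau'$, take $L=\gamma_1^\top$. This block is separated, and at most one trail from $u$ has been lost. If $a\ge4$, this is allowed by (T2).

If $a=3$, we choose new trails. Give a supply of $1$ to the $L$-vertex of each interface line. Give each interface vertex a supply of $2$ or $1$, according as its number of $L$-slots is even or odd. For a set $U$ of vertices, consider the non-interface edges that leave $U$ from its $L$-slots. The old trails show that their number is at least the supply of $U$ minus one. Since all degrees are even, it has the same parity as the supply of $U$, so it is at least that supply. Menger's theorem gives trails satisfying (T1) and (T2). A trail can step inside an interface vertex only if that vertex has at least three $L$-slots. By mirror symmetry it then has at least three $R$-slots, which is (T3).
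\end{proof}

Two kinds of diagrams obey a much stronger bound. A \emph{ring} is a component, other than a cap, in which every vertex has degree $4$ and is joined to exactly two legs.

\begin{lemma}\label{lem:tiny}
Suppose that $\tau$ has a ring, or a cherry with both legs on the same side. Then $\hw(\tau)|y(\tau)|\le C\kappa^k\eta y^\star$.
\end{lemma}

\begin{proof}
Let $s,t$ be on the same side, and let $y_1$ be the maximum of $\hw|y|$ over diagrams with the cherry $\{s,t\}$. Since the range of $Y$ lies in $V$, we have $P_{st}Y=0$. The diagrams in $G_{st}\tau$ have the same cherry and the same caps as $\tau$. Lemma~\ref{lem:gate} therefore gives $y_1\le4y_1/K+C\kappa^k\eta y^\star$, as required.

It remains to treat rings in which each vertex has one left leg and one right leg. Let $y_2$ be the maximum of $\hw|y|$ over diagrams with such a ring. On this component, cutting all left legs and cutting all right legs are both optimal. So all its slots lie in $M$, and eq.~\eqref{eq:middle} applies. In eq.~\eqref{eq:factor}, the elementary patterns leave the ring intact, and the other terms have mass at most $C\eta$. Hence $y_2\le C\eps y_2+C\eta y^\star$.
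\end{proof}

\subsection{Consequences of membership in the ideal}

\begin{lemma}\label{lem:ideal}
Every $\tau$ satisfies $\hw(\tau)|F(\tau)|\le C\eps^{1/2}y^\star$.
\end{lemma}

\begin{proof}
A cherry with one leg on each side prevents a diagram from being clean. So if $\tau$ has a cherry, Lemma~\ref{lem:clean} or Lemma~\ref{lem:tiny} applies to every permutation of its legs, and we are done. We treat diagrams without cherries in three steps.

\emph{Step 1: inverting $H$.} Let $N$ multiply each diagram by its number of cherries, and let $G=\sum_{s<t}G_{st}$. By Lemma~\ref{lem:gate}, $H$ acts as $N+G$ up to mass $C\eta$, and $G$ has mass at most $C/K$. By Lemma~\ref{lem:gap}, there are $f_j\in\mathcal I_{2k}$ with $f_0=f$, $Hf_{j+1}=f_j$ and $\|f_j\|_F\le2^j$. Let
\[
a_j=\max_\rho w(\rho)\,|\E\langle f_j,T_\rho\rangle| .
\]
If $\rho$ has a cherry, use $\langle f_{j+1},HT_\rho\rangle=\langle f_j,T_\rho\rangle$. If it has none, use $\langle f_{j+1},T_\rho\rangle=\langle f_{j+2},HT_\rho\rangle$. If it has more than $\ell^2$ slots, use eq.~\eqref{eq:large}. Together these give
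\[
a_{j+1}\le a_j+\frac CK(a_{j+1}+a_{j+2})+2^{j+1}d^{-10}.
\]
The number $\bar a=\sup_j4^{-j}a_j$ is finite, and for large $K$ we get $\bar a\le\max\{a_0,\ \bar a/2+d^{-10}\}$. Since $a_0\le y^\star$, we conclude that $a_1\le4y^\star$.

\emph{Step 2: an approximate null vector.} Let $\tau$ have no cherry. Every diagram produced by $G$ has one, so we can define
\[
\widetilde\tau=\sum_{m=0}^{2k}(-N^{-1}G)^m\tau,\qquad\text{for which}\qquad(N+G)\widetilde\tau=G(-N^{-1}G)^{2k}\tau .
\]
Thus $HT_{\widetilde\tau}$ has mass at most $CK^{-2k-1}$. As $F(\widetilde\tau)=\E\langle f_1,HT_{\widetilde\tau}\rangle$ and $\kappa\le K^2$, Step~1 gives $\hw(\tau)|F(\widetilde\tau)|\le Cy^\star/K$.

\emph{Step 3: the terms of $\widetilde\tau-\tau$.} There are at most $C$ of them, with coefficients at most $1$ in absolute value. Let $\rho$ be obtained by attaching $m\ge1$ stars, and suppose that $c$ caps were destroyed. Then $\hw(\tau)/\hw(\rho)\le\kappa^cK^{-m}$. If $m>c$, this is at most $K^{-1/2}$, which suffices.

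Suppose $m\le c$. The $2c$ legs of the destroyed caps, and every other leg that was acted on, are now joined to vertices that come from the new stars. There are at most $m$ such vertices. If one of them has three legs, then every permutation of the legs of $\rho$ has a cherry on one side. Otherwise $m=c$, no two stars were fused, and no other leg was acted on. The stars then form rings. In both cases Lemma~\ref{lem:tiny} gives $\hw(\tau)|F(\rho)|\le C\kappa^{2k}\eta y^\star\le Cy^\star/K$.
\end{proof}

\subsection{The extremal diagram}\label{sec:end}

A diagram attaining $y^\star$ has at most $\ell^2$ slots, and it is clean by Lemma~\ref{lem:clean}. By eq.~\eqref{eq:cleanip}, one of its halves $\gamma^\star$ satisfies
\begin{equation}\label{eq:extremal}
\|\gamma^\star\|^2\ge y^\star/2.
\end{equation}
We now show that this is impossible. All constants must be independent of the size of $\gamma^\star$.

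\head{Cutting into bricks}
Start from the set of slots of $\gamma^\star$, whose cost is at most $2k$. Whenever a set $X$ splits into two nonempty parts that both have cost smaller than $\cut(X)$, split it. Costs are multiples of $1/(2k)$, so this ends with $J\le C$ sets, which we call \emph{bricks}. The \emph{ports} of a brick $X$ are the nodes of $\partial X$, and there are at most $2k$ of them. The \emph{color} of a port is the node of $\gamma^\star$ that it comes from.

An \emph{assembly} of order $j$ is a sequence of $j$ copies of bricks, with a partition of their ports and of the $2k$ legs into groups of the following kinds:
\begin{itemize}
\item at least two vertex ports of one color, with an even total number of slots;
\item two edge ports of one color, or two legs;
\item a leg and a port whose color is an edge of $\gamma^\star$ that contains a leg.
\end{itemize}
Fusing each group into one node gives a diagram. We only use orders $j\le2J$. There are at most $C$ such assemblies, each with at most $C\ell^2$ slots.

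In an assembly, the ports of one copy $X$ lie in distinct nodes, and each of these nodes meets the complement of $X$. So the subsets of $X$ have the same costs as in $\gamma^\star$. It follows that \emph{the minimizer $Z$ of a clean assembly splits no copy}. Indeed, symmetry and submodularity give
\[
\cut(Z)+\cut(X)\ge\cut(Z\cup X)+\cut(X\cap Z),\qquad\cut(Z)+\cut(X)\ge\cut(Z\setminus X)+\cut(X\setminus Z).
\]
If $Z$ split $X$, uniqueness of $Z$ would make both parts cheaper than $X$, contrary to the definition of a brick.

\head{Half-assemblies}
Cut a clean assembly at its minimizer, and order the cut nodes. This gives two \emph{half-assemblies}. Each has $k$ legs, a sequence of copies, and an ordered list of boundary groups. Its \emph{type} records, for each boundary group, whether it is a single leg, an edge port of a given color, or a set of vertex ports of a given color with a given parity of slots. There are at most $C$ types.

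Conversely, any two half-assemblies of the same type glue to a clean assembly. To see this, let $Z$ be the left half and $Z'$ a competitor. The cost of $Z\cap Z'$ depends only on the left half, so it exceeds $\cut(Z)$ unless $Z\subseteq Z'$. Likewise $\cut(Z\cup Z')>\cut(Z)$ unless $Z'\subseteq Z$. By submodularity, $Z$ is the unique minimizer. The conditions on legs are inherited from the halves.

\head{A sum of squares}
Take variables $\theta=(\theta_0,\dots,\theta_J)\in[1,2]^{J+1}$. To an assembly or half-assembly $a$, attach the monomial $\theta^a$ with a factor $\theta_i$ for each copy of the $i$-th brick, and a factor $\theta_0$ for each non-boundary group. For a type $\omega$ with $|\omega|$ boundary groups, let
\[
u_i^\omega(\theta)=\frac1{i!}\sum_{a}\theta^a\,\gamma_a,
\]
where the sum is over half-assemblies $a$ of order $i$ and type $\omega$, and $\gamma_a$ is the half-diagram of $a$. The correspondence above and eq.~\eqref{eq:cleanip} give, for $j\le2J$,
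\begin{equation}\label{eq:sos}
\frac1{j!}\sum_{a\text{ clean of order }j}\theta^a\,\hw(a)\,y(a)=\sum_\omega\frac{\theta_0^{|\omega|}}{|\omega|!}\sum_{i=0}^j\langle u_i^\omega,u_{j-i}^\omega\rangle+O(\eps y^\star).
\end{equation}

The left side is $O(\eps^{1/2}y^\star)$. Indeed, by Lemma~\ref{lem:clean} we may extend the sum to all assemblies of order $j$. This set is invariant under permutations of the $2k$ legs, so we may replace $y$ by $F$ and apply Lemma~\ref{lem:ideal}.

We know that $\|u_i^\omega\|^2\le Cy^\star$ for $i\le2J$. Take $j=0,2,\dots,2J$ in turn in eq.~\eqref{eq:sos}. For $j=2i$, every term other than the squares $\|u_i^\omega\|^2$ contains a vector of order less than $i$. By induction,
\begin{equation}\label{eq:small}
\|u_i^\omega(\theta)\|^2\le C\eps^{2^{-i-1}}y^\star\qquad\text{for all $i\le J$, all $\omega$, and all }\theta\in[1,2]^{J+1}.
\end{equation}

\head{Recovering the extremal half}
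The half $\gamma^\star$ is itself a half-assembly of order $J$; let $\omega$ be its type. Consider any half-assembly with the same type and the same monomial. It uses each brick once. The colors and the type determine how its edge ports are grouped, and hence how many caps it has. The exponent of $\theta_0$ then forces all vertex ports of each color into a single group. So it equals $\gamma^\star$, up to the order of the copies and of the legs.

Hence one coefficient of the polynomial $u_J^\omega(\theta)$ is a positive integer multiple of $\gamma^\star$, as a vector for our seminorm. This polynomial has bounded degree in boundedly many variables. By interpolation, eq.~\eqref{eq:small} gives $\|\gamma^\star\|^2\le C\eps^{2^{-J-1}}y^\star$. Since $J\le C$ and $\eps=K^{-\delta}$, this contradicts eq.~\eqref{eq:extremal} once $K$ is large in terms of $k$. Proposition~\ref{prop:nocert}, and with it Theorem~\ref{thm:main}, is proved. \qed

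\section{Concluding remarks: towards sharp thresholds}\label{sec:conclusion}

\subsection{The dependence on the degree}
Our constant $\alpha_D$ decreases very quickly with $D$, mainly because of the number of bricks. Proposition~\ref{prop:unsat} only requires it to be of order $1/D$ at most. We expect $1/D$ to be the true order, but our argument does not give it.

\subsection{The location of the transitions}
We have not shown that $(\mathrm P_D)$ has a sharp transition at a limiting value of $n/d^2$ for $D\ge4$. The calculation of \cite{MK} reduces the case $D=2$ to a problem about one spectral density. At higher degree, the moment matrix must also be symmetric as a tensor, which breaks that reduction. It would be interesting to extend the replica calculation to this setting.

\begin{thebibliography}{99}
\small
\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~Parrilo, A.~Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.
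\bibitem{SPW} J.~Saunderson, P.~Parrilo, A.~Willsky. Diagonal and low-rank decompositions and fitting ellipsoids to random points. \emph{CDC}, 2013.
\bibitem{MK} A.~Maillard, D.~Kunisky. Fitting an ellipsoid to random points: predictions using the replica method. arXiv:2310.01169.
\bibitem{MW} T.~Misiakiewicz, G.~Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
\bibitem{CPTX} S.~de la Cerda, A.~Potechin, M.~Tulsiani, J.~Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
\bibitem{KS} F.~Koehler, Y.~Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
\bibitem{PTVW} A.~Potechin, P.~Turner, P.~Venkat, A.~Wein. Near-optimal fitting of ellipsoids to random points. \emph{COLT}, 2023.
\bibitem{KD} D.~Kane, I.~Diakonikolas. A nearly tight bound for fitting an ellipsoid to Gaussian random points. \emph{COLT}, 2023.
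\bibitem{HKPX} J.-T.~Hsieh, P.~Kothari, A.~Potechin, J.~Xu. Ellipsoid fitting up to a constant. \emph{ICALP}, 2023.
\bibitem{TW} M.~Tulsiani, J.~Wu. Ellipsoid fitting up to constant via empirical covariance estimation. arXiv:2307.10941.
\bibitem{BMMP} A.~Bandeira, A.~Maillard, S.~Mendelson, E.~Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
\bibitem{BM} A.~Bandeira, A.~Maillard. Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.
\bibitem{MRX} S.~Mohanty, P.~Raghavendra, J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC}, 2020.
\bibitem{KB} D.~Kunisky, A.~Bandeira. A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian. \emph{Math. Program.} 190, 2021.
\bibitem{GJJPR} M.~Ghosh, F.~G.~Jeronimo, C.~Jones, A.~Potechin, G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020. arXiv:2009.01874.
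\bibitem{DKPP} I.~Diakonikolas, S.~Karmalkar, S.~Pang, A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
\bibitem{HK} J.-T.~Hsieh, P.~Kothari. Algorithmic thresholds for refuting random polynomial systems. arXiv:2110.08677.
\bibitem{ZSWB} I.~Zadik, M.~J.~Song, A.~Wein, J.~Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\bibitem{BHKKMP} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra, A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{AMP} K.~Ahn, D.~Medarametla, A.~Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.
\bibitem{FLS} M.~Freedman, L.~Lov\'asz, A.~Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.} 20, 2007.
\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
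\bibitem{EYY} L.~Erd\H{o}s, H.-T.~Yau, J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:merge}}\label{app:merge}

The argument applies to any fixed value of $K$, so it also covers $w_0$.

Fix a pattern $\pi$. The vertices that have a contracted slot are linked by the contractions into \emph{classes}. A class $\cC$ has $c_\cC$ contractions, $r_\cC$ uncontracted slots, and $t_\cC$ vertices of degree $2$. It is \emph{empty} if $r_\cC=0$, and there are $z$ empty classes.

An edge is \emph{covered} if it is an interface line whose $L$-slot is contracted, or if both its ends are contracted $L$-slots. Any other edge with a contracted $L$-slot is \emph{half-covered}. Let $s$ be the number of covered interface lines, and $h$ the number of half-covered edges. Every closed loop contains a covered edge, so $g=\#\{\text{covered edges}\}-\mathrm{loops}(\pi)$ is nonnegative. Counting contracted $L$-slots gives $|\pi|=2\#\{\text{covered edges}\}-s+h$. Therefore the mass of $\pi$ is at most
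\begin{equation}\label{eq:mass}
\alpha^z\,d^{-\Delta/2}\,K^{\varphi(\tau)-\varphi(\tau/\pi)}\,\Theta^{\fl(\tau/\pi)-\fl(\tau)},
\end{equation}
where $\Delta$ is the integer
\begin{equation}\label{eq:Delta}
\Delta=2g+h-s+\sum_\cC\big(c_\cC+t_\cC-4\cdot\mathbf1\{r_\cC=0\}-\mathbf1\{r_\cC=2\}\big).
\end{equation}

\head{Counting patterns with a given $\Delta$}
A class is \emph{regular} if it is empty and consists of two non-interface vertices, both of degree $2$ or both of degree $4$. Its summand in eq.~\eqref{eq:Delta} is $0$. A class that contains an interface vertex has summand at least $c_\cC-4$.

Every other class has summand at least $c_\cC/3$. If it is empty, then $c_\cC\ge6$, or $c_\cC=4$ and $t_\cC\ge2$. If $r_\cC=2$, then $t_\cC\ge1$ or $c_\cC\ge3$. It follows that $\Delta\ge-C$. It also follows that $g$, $h$ and the number of contractions in irregular classes are at most $C\Delta'$, where $\Delta'=|\Delta|+1$.

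A covered edge is \emph{rigid} if it is the only covered edge of a closed loop. At most $2g$ covered edges are not rigid. The two ends of a rigid interface line are contracted with each other. The two ends of any other rigid edge are contracted with the two ends of one edge of $R$, so either contraction determines the other.

Link the regular classes into \emph{clusters} along rigid edges. Say that $j$ of the clusters consist of a floating component in $L$ contracted with a floating component in $R$. Each other cluster has an $L$-slot whose edge is an interface line, is half-covered, is not rigid, or leads to an irregular class. So there are at most $C\Delta'$ other clusters.

We specify $\pi$ by giving its irregular contractions, one contraction in each cluster, and one of $C$ local choices for each regular class. There are thus at most $\Theta^{C\Delta'+2j}C^z$ patterns with given $\Delta,z,j$.

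A component of $\tau/\pi$ that is not a component of $\tau$ contains a nonempty class or a spliced edge. There are at most $h+g$ spliced edges. Hence
\[
\fl(\tau/\pi)-\fl(\tau)\le C\Delta'-2j,\qquad \varphi(\tau)-\varphi(\tau/\pi)\le8z+C\Delta'.
\]
Summing eq.~\eqref{eq:mass} over $j\le z$ and over $z$, the patterns with a given $\Delta$ have total mass at most
\[
d^{-\Delta/2}(K\Theta)^{C\Delta'}\sum_{z\ge0}(C\alpha K^8)^z .
\]
This proves $(a)$. It also shows that the patterns with $\Delta\ge1$ have total mass $o(1)$ as $d\to\infty$.

\head{Trails imply $\Delta\ge0$}
Assume now that $L$ is drained. A trail is \emph{active} if its first slot is contracted. It then \emph{stops} at its first step towards an uncontracted slot or a leg. This step is either along a half-covered edge or inside a class.

Let $p_\cC$ count the trails that stop inside $\cC$, and let $f_\cC$ count the active trails that start from interface vertices of $\cC$. Let $h_0$ count the half-covered edges at which no trail stops. Counting active trails gives $s+\sum f_\cC=h-h_0+\sum p_\cC$. Hence
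\[
\Delta=2g+h_0+\sum_\cC\Delta_\cC,\qquad\Delta_\cC=c_\cC+f_\cC+t_\cC-p_\cC-4\cdot\mathbf1\{r_\cC=0\}-\mathbf1\{r_\cC=2\}.
\]
We drop the index $\cC$ and check that each $\Delta_\cC\ge0$. Note that $p\le\min(c,r)$, which settles the case $r\ge4$.

If $r=0$ and the class contains an interface vertex, then $c+f\ge4$ by (T2). If $r=0$ and it contains none, then $c\ge4$ or $c=t=2$.

If $r=2$, we may assume $t=0$, and we need $c\ge p+1$. If the class has several vertices, then $c\ge3$. If it is a single interface vertex and $p\ge1$, then by (T3) it has at least three $R$-slots. At most $2-p$ of them are uncontracted, so again $c\ge p+1$.

\head{Patterns with $\Delta=0$}
Here $g=h_0=0$, so all covered edges are rigid. By the equality cases above, each class is of one of three kinds.
\begin{itemize}
\item[(I)] It is empty, and is either regular or a single interface vertex of degree at most $6$.
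\item[(II)] It is nonempty, with $c=p$, $f=0$, and $t=\mathbf 1\{r=2\}$.
\item[(III)] It has $r=2$, $t=f=0$ and $c=p+1$. It is either a single interface vertex of degree at most $8$, or two vertices of degree $4$ with $p=2$.
\end{itemize}

We claim that no trail steps from an uncontracted slot to a contracted one. Along an edge, such a step would give $h_0>0$. Inside a vertex, it would require $c>p$, so the class would be of kind (III). If the class has two vertices, both uncontracted slots are already used by stops. If it has one vertex, that vertex would have at most $c+(1-p)=2$ slots in $R$, against (T3).

So the part of each trail after its stop survives in $\tau/\pi$, and so does each inactive trail. Every spliced edge and every nonempty class is attached to one of these, and hence to a leg. No floating component is created, and $\fl(\tau/\pi)-\fl(\tau)\le-2j$.

We can also count these patterns more precisely. Specify which interface lines are contracted, and the contractions in the one-vertex classes of kinds (I) and (III). Then follow the active trails. Before stopping, they pass only through classes of kind (I). Rigidity determines each next contraction, with $C$ choices per class. This finds all classes of kind (II). It also finds both vertices of the remaining classes of kind (III), since by (T3) a vertex of degree $4$ at which a trail stops has no $R$-slot. Every non-floating cluster is then reached along a rigid edge.

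There are therefore at most $C^{z+1}\Theta^{2j}$ patterns with $\Delta=0$ and given $z,j$. By eq.~\eqref{eq:mass}, those with $z\ge1$ have total mass at most $K^C\alpha$.

\head{Elementary patterns}
These are the patterns with $\Delta=z=0$. All other patterns have total mass at most $K^C\alpha+o(1)\le\eta$. In an elementary pattern, every active trail starts from an interface line and stops at once. So each class is a single interface vertex or is held together by contracted interface lines. In particular, components without $L$-slots are not altered. If $L$ is a single vertex of degree at most $4$, kind (III) is impossible, because it would need $c+p=5$ slots in $L$. This proves $(b)$.

Suppose finally that $L$ is separated. In a class of kind (II), the contracted lines then form a tree, so $r=2+\sum_u(\deg u-2)$. Thus $r=2$ would force $t\ge2$, and we must have $t=0$. Each contraction raises $\varphi$ by $\delta$, since $\varphi(r_1+r_2-2)=\varphi(r_1)+\varphi(r_2)+\delta$ for $r_1,r_2\ge4$. A class of kind (III) raises $\varphi$ by at least $\varphi(2)-\varphi(8)\ge\delta$. Each nonempty elementary pattern therefore has mass at most $K^{-\delta}$, which proves $(c)$. \qed

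\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Consider the matrices
\[
\Gamma_{\mu\nu}=\wick{\langle\xi_\mu,\xi_\nu\rangle^2},\qquad\Gamma'_{(\mu,i),(\nu,j)}=\wick{\xi_{\nu i}\langle\xi_\nu,\xi_\mu\rangle\xi_{\mu j}}.
\]
Both are middles of diagrams with two vertices $u,u'$ of degree $4$, where $u$ has two left legs and $u'$ has two right legs. For $\Gamma$, join $u$ and $u'$ by two edges; the minimum cost is $\beta$. For $\Gamma'$, join them by one edge, and give $u$ a right leg and $u'$ a left leg; the minimum cost is $\beta+1$. In each case one minimizer cuts through $u$ and a larger one cuts through $u'$. Adding caps to reach $2k$ legs does not change the norms. Hence $\|\Gamma\|,\|\Gamma'\|\le8/K_0$ on $\mathcal E$.

Off the diagonal $\mu=\nu$, these matrices have entries $\Tr[W_\mu W_\nu]$ and $(W_\nu W_\mu)_{ij}$. On the diagonal, $\|\xi_\mu\|^2=1+o(1)$ gives $\Gamma_{\mu\mu}=o(1)$ and $\Tr[W_\mu^2]=1+o(1)$. The diagonal blocks of $\Gamma'$ are
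\[
\Big(\|\xi_\mu\|^2-1-\frac4d\Big)\xi_\mu\xi_\mu^\top+O(1/d)\,\Id_d,
\]
of norm $o(1)$, while $W_\mu^2\succeq0$. So the Gram matrix of the $W_\mu$ is within $9/K_0$ of the identity, and the block matrix $(W_\nu W_\mu)_{\mu\nu}$ is bounded below by $-9/K_0$. In particular $\|P\|\le2$ and $\|\sum_\mu W_\mu\|_F\le\sqrt{2n}$. Eq.~\eqref{eq:Pexp} then bounds the norm of the star by $3$.

Give forms the inner product $\langle p,p'\rangle=p(\partial)p'$, which in each degree is a multiple of the Frobenius one. The adjoint of $b_\mu=q_\mu(\partial)$ is multiplication by $q_\mu$, and $2H=\sum_\mu q_\mu b_\mu$ on forms of degree $2k$. So the range of $H$ is $\mathcal I_{2k}$. For a form $p$ of degree $2k$, put $p_\mu=b_\mu p$. Commuting $b_\mu$ past $q_\nu$ gives
\[
\|2Hp\|^2=\sum_{\mu,\nu}\|b_\mu b_\nu p\|^2+2\sum_{\mu,\nu}\Tr[W_\mu W_\nu]\langle p_\mu,p_\nu\rangle+4\sum_{\mu,\nu,i,j}(W_\nu W_\mu)_{ij}\langle\partial_ip_\mu,\partial_jp_\nu\rangle .
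\]
Since $\sum_i\|\partial_ip_\mu\|^2=(2k-2)\|p_\mu\|^2$, the right side is at least $\sum_\mu\|p_\mu\|^2=\langle p,2Hp\rangle$ for large $K_0$. The nonzero eigenvalues of $2H$ are therefore at least $1$. \qed

\section{Proofs of Proposition~\ref{prop:unsat} and Corollary~\ref{cor}}

\noindent\textbf{Proposition~\ref{prop:unsat} --}
We claim that, almost surely, the quadrics $\langle x_\mu,v\rangle^2-\langle x_n,v\rangle^2$ generate all forms of degree $D$. This is a full-rank condition on a matrix with polynomial entries, so one example suffices. Take $x_n=0$, and split $[d]$ into $D-1$ parts of size at most $\lceil d/(D-1)\rceil$. Include among the other points all $e_i$, and all $e_i+e_j$ with $i<j$ in the same part. The ideal then contains $v_iv_j$ whenever $i,j$ lie in one part. By the pigeonhole principle, it contains every monomial of degree $D$.

A solution of $(\mathrm P_D)$ would therefore have $\pE[\langle x_n,v\rangle^D]=0$. But its constraints give the value $d^{D/2}$. \qed

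\head{Corollary~\ref{cor}}
Let $X$ be the $n\times d$ matrix with rows $x_\mu$. Its column span is a uniformly random subspace $U$. The linear change of variables $b=Xv/\sqrt d$ turns solutions of $(\mathrm P_D)$ into pseudo-expectations satisfying $b_\mu^2=1$ and $b\in U$, and conversely. So $(i)$ follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:unsat}. For $(ii)$, take $U=\ker A$.

For $(iii)$, let $U$ be spanned by the top $d$ eigenvectors of $J$, with $d=O(\sqrt n)$ large enough for $(i)$. This subspace is uniformly random, and the resulting pseudo-expectation has $n^{-1}\pE[b^\top Jb]\ge\lambda_d(J)$. By \cite{EYY}, with probability $1-o(1)$ every eigenvalue of $J$ is within $n^{-1/2}$ of the corresponding quantile of the semicircle law. The $d$-th quantile from the top is $2-O((d/n)^{2/3})=2-O(n^{-1/3})$. \qed

\end{document}
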